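\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Rot}{\mathscr{R}}
\newcommand{\Lin}{\mathscr{L}}
\newcommand{\Gn}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Quantum PID Controller for Finite-Level Systems:\\ Critical Gain, Kicks and Windup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study PID feedback on the filtered estimate of an observable $X$ of an arbitrary finite-level system under homodyne detection, with one control Hamiltonian $F$. The derivative is taken through a first-order low-pass filter whose bandwidth tends to infinity. Unless $X$ and $F$ commute, there is a finite critical derivative gain. Below it, the loop converges to the filter of an explicit controlled $SLH$ model. Above it, assume that the loop starts in a regular stable state and that the estimate is noisy wherever the loop is singular; the latter is automatic when $X$ is measured. Then every limit is a diffusion interrupted by unitary kicks, which obey an explicit rule and occur with positive probability for an open set of initial states. The limit is unique until it meets a cusp. If the orbit of $X$ under $F$ is monitored, it never does, for all but finitely many gains.

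At finite bandwidth we prove that a nonzero integral action winds up almost surely, whatever the gains. This holds for every constant set point at which the estimate is noisy and which lies outside an explicit interval, often a single point. Saturating the actuator restores exact regulation of the time average, provided the two saturated dynamics have unique stationary states that bracket the set point.
\end{abstract}

\section{Introduction}

A PID controller is attractive because the same three-term law serves for very different plants. Gough \cite{G} showed that the plant may be quantum. He passed the Kalman estimate of a cavity mode through an ideal PID law and exhibited the closed loop as a controlled $SLH$ model in the sense of Bouten and van Handel \cite{BvH}. The derivative gain $k_D$ enters through a factor $1/(1+k_D)$ and can be as large as we please. His paper closes by proposing an extension to nonlinear dynamics, mentions anti-windup, and expects the $SLH$ description to carry over.

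Here we make this extension for finite-level plants with a single actuator. Two of the three actions turn out to behave quite differently from the cavity case.

\emph{The derivative action.} Let $X$ be the regulated observable and $F$ the control Hamiltonian, and put $C=i[F,X]$. The factor $1+k_D$ becomes $1+k_D\,\tr(\rho C)$, where $\rho$ is the conditional state. For a cavity quadrature, $C$ is a constant. In finite dimensions $C$ is traceless, so if $C\neq0$ the factor vanishes on some states once $k_D$ reaches a critical value. The ideal equations then do not say what the loop does.

We answer this by starting from a realizable loop and removing its bandwidth limit (Theorem \ref{thm:PID}). We assume that the factor is positive initially and that the estimate of $X$ is noisy where the factor vanishes. Below the critical gain, the limit is a nonlinear version of Gough's model. Above it, the conditional state can jump by a finite rotation $e^{-i\kappa F}$, which we call a \emph{kick}. When this happens no $SLH$ model with homodyne detection describes the limit, since the conditional state of such a model is continuous. We identify every limit point for all time, and prove convergence up to the first visit to a degenerate set of states, the \emph{cusps}. If the orbit of $X$ under $F$ is monitored, then cusps are almost surely avoided, except possibly for finitely many gains. We do not prove uniqueness after a cusp has been met.

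\emph{The integral action.} A very large control averages the dynamics over the rotation generated by $F$, and the outcome does not depend on the sign of the control. So one of the two tails of the integrator is unstable. We prove that measurement noise finds this tail almost surely, for all gains with $k_I\ne0$ (Theorem \ref{thm:windup}). The hypotheses are that the set point is constant, that the averaged dynamics cannot sustain it, and that the estimate is noisy there. Actuator saturation, the usual cause of windup, is here a cure when the saturation limits bracket the set point (Theorem \ref{thm:sat}).

Section \ref{sec:filter} fixes the filter. Section \ref{sec:pictures} uses the input picture to place loops of all bandwidths on one probability space. The derivative action is treated in Section \ref{sec:D} and the integral action in Section \ref{sec:I}.

Direct feedback of a photocurrent is due to Wiseman \cite{W}, and PID filtering of the measured signal was modelled in \cite{G2}. Chen et al.\ \cite{Chen} study PI feedback of the raw current, without state estimation. Hijano and Heikkil\"a \cite{HH} apply Gough's controller to a mechanical quadrature, and Vujnovi\'c \cite{V} studies band-limited derivative feedback of an oscillator. These last two plants are linear, so neither effect above arises for them.

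\subsection{Classical Singular Loops}

The algebraic loop created by derivative feedback is familiar in classical nonlinear control, where it is usually assumed to be nonsingular \cite{BO}. In the nonsingular case our limit is of the kind treated by Katzenberger \cite{K}. Jumps at the folds of an algebraic constraint are classical for deterministic systems \cite{SD,AR}, and have been studied under small noise \cite{BG}. In our problem the slow variables carry noise of order one, and the fast variable acts back on the noise coefficients. We use the roughness of that noise in place of the transversality assumptions of the deterministic theory. The idea of exploiting Brownian roughness at all times simultaneously comes from Hairer and Pillai \cite{HP}.

\subsection{PID Controllers with Finite Bandwidth}

Given an error signal $e$, we take the standard filtered PID law
\begin{equation}\label{eq:PID}
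u=k_Pe+v+k_D\dot z,\qquad \dot v=k_Ie,\qquad \eps\dot z=e-z,\qquad z_0=e_0 .
\end{equation}
Its transfer function is $k_P+k_I/s+k_Ds/(1+\eps s)$. We write $k=k_D$ and assume $k\ge0$. This loses nothing, because we may reverse the signs of $F$ and of the control.

\section{Quantum Filtering}\label{sec:filter}

The plant has Hilbert space $\mathbb C^d$ and Hamiltonian $H+u(t)F$. Homodyne detectors measure the outputs of coupling operators $L_1,\dots,L_m$. There may be further, unobserved coupling operators, which account for decoherence and detector inefficiency. Let $\Lin$ be the Lindblad generator of the whole model at $u=0$, and $\Lin'$ its dual. We put
\[
\av A=\tr(\rho A),\qquad \lambda_j=\av{L_j+L_j^*},\qquad
\Gn_j(\rho)=L_j\rho+\rho L_j^*-\lambda_j\rho .
\]
For a bounded control depending causally on the record $Y$, the conditional state obeys \cite{BvH}
\begin{equation}\label{eq:filter}
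d\rho=\big(\Lin'\rho-iu[F,\rho]\big)dt+\sum_j\Gn_j(\rho)\,dI_j,\qquad dI_j=dY_j-\lambda_j\,dt .
\end{equation}
The innovations $I$ form a Wiener process. Equivalently,
\begin{equation}\label{eq:heis}
d\av A=\av{\Lin A+iu[F,A]}\,dt+\Xi(A)\cdot dI,\qquad \Xi_j(A)=\tr\big(A\,\Gn_j(\rho)\big).
\end{equation}
The vector $\Xi(A)\in\mathbb R^m$ is the state-dependent counterpart of the Kalman gain. By the filter of a controlled $SLH$ model we mean (\ref{eq:filter}) with that model's coefficients.

We close the loop by taking $e=r-\av X$ in (\ref{eq:PID}), where $X$ is self-adjoint and the reference $r$ is a $C^1$ function of time. For $\eps>0$ this is ordinary Hamiltonian feedback. The equations are locally Lipschitz and their solutions are bounded on bounded time intervals, so there is a unique strong solution $\rho^\eps$.

Call an observable \emph{monitored} if it is a real linear combination of the identity and of those $L_j$ that are self-adjoint. The measurement strengths may be arbitrarily small.

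\begin{lemma}\label{lem:var}
Let $A$ be monitored. If $\Xi(A)=0$ in the state $\rho$, then $\rho$ is supported in an eigenspace of $A$, and $\av{i[F,A]}=0$.
\end{lemma}

\begin{proof}
If $A=\alpha_0+\sum_j\alpha_jL_j$, then $\sum_j\alpha_j\Xi_j(A)=2(\av{A^2}-\av A^2)$. Zero variance gives $A\rho=\rho A=\av A\rho$, and both claims follow.
\end{proof}

\section{The Input \& Output Pictures}\label{sec:pictures}

In the output picture, the law of the record depends on $\eps$. In the input picture, $Y$ is replaced by the input quadrature $Z$, which is a Wiener process under the vacuum measure $\mathbb Q$. We solve (\ref{eq:PID}) and (\ref{eq:filter}) with $dI=dZ-\lambda\,dt$. The physical law $\mathbb P^\eps$ of the record on $[0,T]$ is then given by
\begin{equation}\label{eq:density}
\frac{d\mathbb P^\eps}{d\mathbb Q}=\exp\Big(\int_0^T\lambda(\rho^\eps_t)\cdot dZ_t-\frac12\int_0^T|\lambda(\rho^\eps_t)|^2dt\Big).
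\end{equation}
We work under $\mathbb Q$ until the end of Section \ref{sec:D}.

The singular part of the control can be removed by a rotation. Set
\[
\Rot_\varphi\rho=e^{-i\varphi F}\rho\,e^{i\varphi F},\quad A_\varphi=e^{i\varphi F}Ae^{-i\varphi F},\quad C=i[F,X],\quad C_2=i[F,C].
\]
Let $\theta=k(z-z_0)$ be the angle accumulated by the derivative action, and let $\tilde\rho=\Rot_{-\theta}\rho$. Then
\begin{equation}\label{eq:rot}
d\tilde\rho=\Rot_{-\theta}\Big\{\big(\Lin'\rho-iu_0[F,\rho]\big)dt+\sum_j\Gn_j(\rho)(dZ_j-\lambda_jdt)\Big\},
\end{equation}
where $u_0=k_Pe+v$ and $\rho=\Rot_\theta\tilde\rho$. With $y=(\tilde\rho,v,r,e_0)$, the loop takes the form
\begin{align}
dy&=b(t,y,\theta)\,dt+\sum_ja_j(y,\theta)\,dZ_j,\label{eq:slow}\\
\eps\dot\theta&=-f(y,\theta),\qquad f(y,\theta)=\theta-k\big(r-\tr(X\Rot_\theta\tilde\rho)-e_0\big),\label{eq:fast}
\end{align}
with $\theta_0=0$. The coefficients are smooth in $(y,\theta)$ and do not involve $\eps$. On a bounded time interval, $(y,\theta)$ stays in a compact set independent of $\eps$.

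Write $f'$ for $\partial f/\partial\theta$. In the state $\rho=\Rot_\theta\tilde\rho$ we have $f'=1+k\av C$ and $f''=k\av{C_2}$, and also
\begin{equation}\label{eq:noise}
\nabla_yf(y,\theta+\varphi)\cdot a_j(y,\theta)=k\,\Xi_j(X_\varphi),\qquad
\nabla_yf'(y,\theta+\varphi)\cdot a_j(y,\theta)=k\,\Xi_j(C_\varphi).
\end{equation}
The function $f(y,\cdot)$ is analytic and differs from $\theta$ by a bounded function, so it has finitely many real zeros. It also solves a linear differential equation with constant coefficients that depend only on $F$. Hence the orders of its zeros are bounded by a fixed integer $N$.

\section{Quantum PID Controller}\label{sec:D}

\subsection{Folds, Cusps \& Kicks}

For a state $\rho$, define
\[
g_\rho(\varphi)=\varphi+k\big(\av{X_\varphi}-\av X\big).
\]
If $f(y,\theta)=0$ and $\rho=\Rot_\theta\tilde\rho$, then $f(y,\theta+\varphi)=g_\rho(\varphi)$. We call $\rho$, or the zero $\theta$,
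\begin{itemize}
\item \emph{stable} if $g_\rho$ passes from negative to positive at $0$, and \emph{unstable} if it passes from positive to negative;
\item a \emph{fold} if the zero of $g_\rho$ at $0$ has even order;
\item \emph{critical} if the order is at least two, that is, if $1+k\av C=0$;
\item a \emph{cusp} if the order is at least three, that is, if in addition $\av{C_2}=0$.
\end{itemize}
At a fold, $g_\rho$ has one sign $\varsigma$ on a punctured neighbourhood of $0$. The \emph{kick angle} $\kappa(\rho)$ is the first point, going from $0$ in the direction $-\varsigma$, at which $g_\rho$ changes sign. It exists because $g_\rho(\varphi)-\varphi$ is bounded. The state $\Rot_{\kappa(\rho)}\rho$ is stable.

If $C\neq0$, its least eigenvalue is negative, since $\tr\,C=0$. The \emph{critical gain} is
\[
k_c=-1/\lambda_{\min}(C),
\]
with $k_c=\infty$ if $C=0$. There are no critical states exactly when $k<k_c$.

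Throughout this section we assume:
\begin{itemize}
\item[(S)] $1+k\av C>0$ in the initial state $\rho_0$;
\item[(N)] $\Xi(X)\neq0$ in every critical state.
\end{itemize}
Both hold automatically if $k<k_c$. By Lemma \ref{lem:var}, (N) holds for every gain when $X$ is monitored, because a critical state has $\av C\neq0$.

\begin{definition}\label{def:kick}
A \textbf{kicked filter} is a c\`adl\`ag adapted state-valued process $\rho$ starting at $\rho_0$, on a filtered space carrying a Wiener process $Z$, with the following properties. Put $\theta_t=k(e_t-e_0)$.
\begin{enumerate}
\item The process $y=(\Rot_{-\theta}\rho,v,r,e_0)$ is continuous and solves (\ref{eq:slow}).
\item Every $\rho_t$ is stable.
\item If $\theta$ jumps at $t$, then $\rho_{t-}$ is a fold and $\theta_t-\theta_{t-}=\kappa(\rho_{t-})$.
\end{enumerate}
\end{definition}

The relation $\theta=k(e-e_0)$, or $f(y,\theta)=0$, is the ideal derivative law. By the second property, a kick occurs whenever $\rho_{t-}$ is a fold.

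\subsection{The $SLH$ Coefficients}

\begin{proposition}\label{prop:SLH}
From a stopping time at which it is not critical until $\rho_{t-}$ is next critical, a kicked filter is the filter of the controlled $SLH$ model with $S=I$, the same unobserved couplings, and
\begin{equation}\label{eq:SLH}
\hat L_j=L_j-i\Phi_jF,\qquad
\hat H=H+(u_0+\nu-\Phi\cdot\lambda)F+\frac12\sum_j\Phi_j(FL_j+L_j^*F).
\end{equation}
Here
\[
\Phi=-\frac{k\,\Xi(X)}{1+k\av C},\qquad
\nu=k\,\frac{\dot r-\av{\Lin X}-u_0\av C-\Phi\cdot\Xi(C)-\frac12|\Phi|^2\av{C_2}}{1+k\av C}.
\]
\end{proposition}

\begin{proof}
On this interval $\theta$ is continuous and $f'>0$. By the implicit function theorem, $\theta$ is locally a smooth function of $y$, so $d\theta=\nu\,dt+\Phi\cdot dI$ for some $\nu$ and $\Phi$. Put $\mathscr D=-i[F,\cdot]$. It\^o's formula for $\rho=\Rot_\theta\tilde\rho$ gives
\begin{align*}
d\rho={}&\Big(\Lin'\rho+(u_0+\nu)\mathscr D\rho+\sum_j\Phi_j\mathscr D\Gn_j(\rho)+\tfrac12|\Phi|^2\mathscr D^2\rho\Big)dt\\
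&+\sum_j\big(\Gn_j(\rho)+\Phi_j\mathscr D\rho\big)dI_j .
\end{align*}
Expanding the filter of (\ref{eq:SLH}) gives the same equation. Now take the trace against $X$ and substitute in $d\theta=k(\dot r\,dt-d\av X)$. The $dI$ terms determine $\Phi$, and the $dt$ terms determine $\nu$.
\end{proof}

The last term of $\hat H$ is Wiseman's correction \cite{W}. Formally setting $C=1$ recovers the factors $1/(1+k_D)$ of \cite{G}.

\subsection{Removing the Bandwidth Limit}

The first step is deterministic. The selection argument is Fra\v nkov\'a's version of Helly's theorem \cite{Fr}.

\begin{lemma}\label{lem:det}
Let $y^n\to y$ be continuous paths converging locally uniformly, with the initial value of our loop. Let $\eps_n\to0$, and let $\theta^n$ solve (\ref{eq:fast}) for $y^n$ and $\eps_n$. A subsequence converges in $L^2_{\rm loc}$ to a c\`adl\`ag function $\theta$ such that $\theta_0=0$ and $f(y_t,\theta_t)=0$ for all $t$. At an upward jump, $f(y_t,\cdot)\le0$ between $\theta_{t-}$ and $\theta_t$. At a downward jump, $f(y_t,\cdot)\ge0$ there.
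\end{lemma}

\begin{proof}
Fix a finite horizon, on which the $\theta^n$ are uniformly bounded. Suppose $f(y_t,\ell)>0$. Then for large $n$ we have $f(y^n_s,\ell)>0$ for all $s$ in a fixed window about $t$, so $\theta^n$ cannot cross the level $\ell$ upwards in that window. If $f(y_t,\ell)<0$, it cannot cross downwards.

For each $t$, every interval of levels contains such a one-way barrier. Covering the horizon by finitely many windows, we see that the number of crossings of any given interval by $\theta^n$ is bounded in $n$. So for each $\delta>0$, the function $\theta^n$ is uniformly within $\delta$ of a step function whose number of steps is bounded in $n$. Helly's theorem and a diagonal argument give a subsequence converging pointwise to a function with one-sided limits. Let $\theta$ be its right-continuous version, which differs from it at countably many times.

Since $\int_s^tf(y^n,\theta^n)=-\eps_n(\theta^n_t-\theta^n_s)\to0$, we have $f(y_t,\theta_t)=0$ almost everywhere, and hence everywhere by right continuity. If $\theta_{t-}<\ell<\theta_t$, then $\theta^n$ eventually crosses $\ell$ upwards in every window about $t$. Thus $f(y_t,\ell)\le0$, and the downward case is symmetric. Finally, by (S), small levels $\pm\delta$ are barriers that confine $\theta^n$ near time $0$. Hence $\theta_0=0$.
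\end{proof}

\begin{proposition}\label{prop:tight}
For any sequence $\eps_n\to0$, the laws of $(Z,y^{\eps_n},\theta^{\eps_n})$ are tight, with the locally uniform topology for $Z,y$ and the $L^2_{\rm loc}$ topology for $\theta$. Under every limit law, $(y,\theta)$ solves (\ref{eq:slow}) and has the properties in Lemma \ref{lem:det}.
\end{proposition}

\begin{proof}
The coefficients of (\ref{eq:slow}) are bounded on finite horizons, so the $y^{\eps_n}$ are tight. As $y$ ranges over a compact set of paths and $n$ over the integers, the solutions of (\ref{eq:fast}) form a relatively compact set. This follows from Lemma \ref{lem:det} when $n\to\infty$, and from continuous dependence when $n$ is fixed. So the triples are tight.

Pass to an almost surely convergent Skorokhod representation and apply Lemma \ref{lem:det} pathwise. The processes $Z$ and $M=y-y_0-\int b\,dt$ are martingales with brackets $t\,\mathrm{Id}$ and $\int aa^{\top}dt$, and with cross bracket $\int a\,dt$. These properties pass to the limit, because the coefficients are bounded and continuous. In the usual augmentation of the limiting filtration, $Z$ is therefore a Wiener process and $M-\int a\,dZ$ has zero bracket.
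\end{proof}

\subsection{Selection by the Noise}

Lemma \ref{lem:det} still allows the limit to follow an unstable branch of zeros, or to rest at a fold. We now show that the noise excludes both. Fix a limit point $(Z,y,\theta)$. The paths of $y$ are locally H\"older of every order below $1/2$. The letters $c$ and $K$ denote positive constants, which in pathwise estimates may depend on the path and the time considered.

\begin{lemma}\label{lem:nofold}
Almost surely, there is no time $t$ at which $\theta_t$ is a fold.
\end{lemma}

\begin{proof}
The set of such times is optional. By the optional section theorem \cite{DM}, it suffices to rule out a fold at a stopping time $\tau$. Let the fold have order $n$ and sign $\varsigma$. For $t>\tau$, put $\delta=\theta_t-\theta_\tau$ and $\Delta=|y_t-y_\tau|$. Both tend to zero as $t\downarrow\tau$, and
\[
0=f(y_t,\theta_t)=f(y_\tau,\theta_t)+f(y_t,\theta_\tau)+O(\Delta|\delta|).
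\]
Therefore
\[
\varsigma f(y_t,\theta_\tau)\le-c|\delta|^n+K\Delta|\delta|=O\big(\Delta^{n/(n-1)}\big)=o\big(\sqrt{t-\tau}\big).
\]
The left side is an It\^o process for $t\ge\tau$, starting at zero, with bounded drift. By (\ref{eq:noise}) and (N), its variance rate tends to $k^2|\Xi(X)|^2>0$ as $t\downarrow\tau$. The bound contradicts the law of the iterated logarithm.
\end{proof}

The next statement concerns times that need not be stopping times.

\begin{lemma}\label{lem:rough}
Almost surely, the following never occurs. For some $s$, the angle $\theta_t$ tends to $\theta_*$ as $t\to s$ from one side, where $\theta_*$ is a stable (respectively unstable) zero of $f(y_s,\cdot)$, while $\theta_t$ is unstable (respectively stable) for all $t$ near $s$ on that side.
\end{lemma}

\begin{proof}
We first record a uniform estimate. Fix a horizon and a rational $\gamma>0$. Divide each dyadic interval $J$ of length $h$ into $q=\lceil h^{-\gamma}\rceil$ equal parts, let $\Delta_iy$ be the increments of $y$ over these parts, and set
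\[
D_J=\sum_i(\Delta_iy)(\Delta_iy)^{\top}-\int_Jaa^{\top}dt .
\]
It\^o's formula and the Burkholder inequality give $\|D_J\|_{L^p}\le K_p\,hq^{-1/2}$ for all $p\geq2$. Taking $p$ large, a union bound and the Borel--Cantelli lemma show that almost surely
\begin{equation}\label{eq:QV}
\max_{|J|=h}\|D_J\|=o(h)\qquad(h\to0).
\end{equation}

Now suppose that the situation in the statement occurs. Let $n$ be the order of $\theta_*$, which is odd, and let $\varsigma$ be the sign of $f^{(n)}(y_s,\theta_*)$. The hypothesis gives $\varsigma f'(y_t,\theta_t)\le0$. By continuity $n\neq1$, so $\theta_*$ is critical.

Put $\delta=\theta_t-\theta_*$ and $\Delta=|y_t-y_s|$. Since $\varsigma f'(y_s,\theta_t)\ge c|\delta|^{n-1}$, we obtain $|\delta|^{n-1}\le K\Delta$. It follows that $|f'(y_t,\cdot)|\le K\Delta$ between $\theta_*$ and $\theta_t$. As $f(y_t,\theta_t)=0$, this yields
\[
|f(y_t,\theta_*)|\le K\Delta^{n/(n-1)} .
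\]
Let $\xi=\nabla_yf(y_s,\theta_*)$. Taylor's formula and the H\"older continuity of $y$ now give
\[
|\xi\cdot(y_t-y_s)|\le K|t-s|^\beta\qquad\text{for some }\beta>1/2,
\]
for all $t$ near $s$ on the given side.

Choose $\gamma<2\beta-1$, and take dyadic intervals $J$ on that side, of length $h$ and within $2h$ of $s$. Then $\sum_i(\xi\cdot\Delta_iy)^2\le Kqh^{2\beta}=o(h)$. On the other hand, $h^{-1}\int_J|a^{\top}\xi|^2dt$ tends to $k^2|\Xi(X)|^2$, evaluated in the critical state $\Rot_{\theta_*}\tilde\rho_s$. This is positive by (N), contradicting (\ref{eq:QV}).
\end{proof}

\begin{proposition}\label{prop:limit}
For every limit point, $\rho=\Rot_\theta\tilde\rho$ is a kicked filter.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:nofold}, each time $t$ is either stable or unstable, according to the type of $\theta_t$. The sign condition of Lemma \ref{lem:det} shows that no jump ends at an unstable zero. Hence $\theta$ is continuous at unstable times.

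Call $s$ a \emph{transition} if it is a stable time approached from the right by unstable times, or an unstable time approached from the left by stable times. Time $0$ is stable, so if there are unstable times, their infimum is a transition. Choose a transition $s$ for which the order $n$ of $\theta_s$ is least. Near $(y_s,\theta_s)$ the derivative $f^{(n)}$ has constant sign. So all nearby zeros of the opposite type have order less than $n$.

Suppose $s$ is stable. Take an unstable $t>s$ close to $s$, and let $s'$ be the supremum of the stable times in $[s,t]$. If $s'$ were unstable, it would be a transition of lower order. So $s'$ is stable and all of $(s',t]$ is unstable, contrary to Lemma \ref{lem:rough}.

Suppose $s$ is unstable. Take a stable $t<s$ close to $s$, and let $s'$ be the infimum of the unstable times in $[t,s]$. If $s'$ were stable, it would be a transition of lower order. So $s'$ is unstable and all of $[t,s')$ is stable. As $\theta$ is continuous at $s'$, this again contradicts Lemma \ref{lem:rough}.

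Thus every time is stable. Now consider a jump. The sign condition shows that $\theta_{t-}$ is not stable, and Lemma \ref{lem:rough} shows that it is not unstable. So it is a fold. The sign condition also says that the jump is in the direction $-\varsigma$ and passes no sign change of $f(y_t,\cdot)$. It ends at a stable zero, which is a sign change. Its size is therefore $\kappa(\rho_{t-})$.
\end{proof}

\subsection{Avoiding the Cusps}

A cusp imposes two conditions on $y$, which is the borderline number for a diffusion to avoid. We need the polarity of points in the plane under rather weak regularity.

\begin{lemma}\label{lem:polar}
Let $x$ be an It\^o process in $\mathbb R^2$ with bounded drift and bounded c\`adl\`ag covariance rate $\Gamma_t$. Suppose that for a fixed $\gamma\in(0,1)$, almost surely, $\Gamma_t-\Gamma_{\tau-}=O((\tau-t)^\gamma)$ as $t\uparrow\tau$, at every $\tau>0$. Then almost surely $x_\tau\ne0$ at every $\tau>0$ for which $\Gamma_{\tau-}$ is positive definite.
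\end{lemma}

\begin{proof}
Let $K$ bound the drift. If $\|\Gamma-\mathrm{Id}\|\le\eta\le1/10$ and $p=5\eta$, then the drift of $|x|^p$ is
\begin{equation}\label{eq:sub}
\ge\frac p2|x|^{p-2}\big(2(1-\eta)-(2-p)(1+\eta)-2K|x|\big)\ge\frac p2|x|^{p-2}\big(\eta-2K|x|\big).
\end{equation}
So $|x|^p$ is a submartingale while $0<|x|\le\eta/(2K)$.

Take $\eta=\gamma/20$. The process cannot vanish throughout an interval on which $\Gamma$ is positive definite. We may therefore localize, using countably many rational starting times and rational linear changes of coordinates. It suffices to treat a process that starts away from $0$ and is stopped once $\|\Gamma-\mathrm{Id}\|>\eta$ or $|x|>\eta/(2K)$, and to show that it does not reach $0$. We also stop it at its first zero.

For small $\ell$, an \emph{attempt} begins when $|x|$ reaches $\ell$. It ends when $|x|$ reaches $\sqrt\ell$ or the process is stopped. Doob's upcrossing inequality for $|x|^p$ bounds the expected number of attempts by $O(\ell^{-p/2})=O(\ell^{-\gamma/8})$. It\^o's formula for $|x|^2$ shows that each attempt has conditional mean duration $O(\ell)$. So it lasts longer than $\sqrt\ell$ with conditional probability $O(\sqrt\ell)$.

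Let $\Gamma_\circ$ be the covariance rate at the start of an attempt. Interrupt the attempt if the covariance rate of $\Gamma_\circ^{-1/2}x$ differs from the identity by more than $\eta_\ell=\ell^{\gamma/3}$. For small $\ell$, inequality (\ref{eq:sub}) applies to $\Gamma_\circ^{-1/2}x$ with $\eta_\ell$ in place of $\eta$. By optional stopping, the conditional probability of reaching $0$ no later than the interruption is at most
\[
1-(\sqrt\ell/2)^{5\eta_\ell}=O\big(\ell^{\gamma/3}\log(1/\ell)\big).
\]
Let $E_\ell$ be the event that some attempt lasts longer than $\sqrt\ell$, or reaches $0$ no later than its interruption. The estimates above show that the probability of $E_\ell$ tends to zero with $\ell$.

Suppose $x$ reaches $0$. If the last attempt takes at most $\sqrt\ell$, then $\Gamma$ varies by $O(\ell^{\gamma/2})=o(\eta_\ell)$ before it ends, so there is no earlier interruption. Thus $E_\ell$ occurs for all small $\ell$. Fatou's lemma finishes the proof.
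\end{proof}

\subsection{The Ideal Quantum PID Controller}

For a kicked filter, let $\zeta$ be the first time at which $\rho_{t-}$ or $\rho_t$ is a cusp.

\begin{theorem}\label{thm:PID}
Consider any finite-level plant in the loop (\ref{eq:PID}), (\ref{eq:filter}), with arbitrary $k_P,k_I$ and with $k=k_D\geq0$. Assume (S) and (N), and let $\eps\to0$.
\begin{enumerate}
\item[(a)] The laws of $(Z,\rho^\eps)$ are tight, with $\rho^\eps$ regarded in $L^2_{\rm loc}$. Every limit point is a kicked filter.
\item[(b)] The time $\zeta>0$ and the path of $\rho$ on $[0,\zeta)$ are functionals of $Z$, the same for every kicked filter. There are finitely many kicks on each compact subinterval of $[0,\zeta)$, and between them $\rho$ is the filter of (\ref{eq:SLH}). For every $T$,
\[
\int_0^{T\wedge\zeta}\|\rho^\eps_t-\rho_t\|^2dt\to0\qquad\text{in $\mathbb Q$-probability.}
\]
\item[(c)] Almost surely $\zeta=\infty$ if $k<k_c$. The same holds if every $X_\varphi$ is monitored and $-1/k$ is not an eigenvalue of $C$. Whenever $\zeta=\infty$ almost surely, the physical laws $\mathbb P^\eps$ of the record converge in total variation on every bounded time interval.
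\item[(d)] If $k<k_c$ there are no kicks. If $k>k_c$, there is a nonempty open set of initial states satisfying (S) from which a kick occurs with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Propositions \ref{prop:tight} and \ref{prop:limit}.

(b) The equation for $(\rho,v)$ in Proposition \ref{prop:SLH} has locally Lipschitz coefficients on the set $\{1+k\av C>0\}$. It therefore determines $\rho$ as an adapted functional of $Z$ up to the first time $\tau_1>0$ at which $\rho_{t-}$ is critical. If $\rho_{\tau_1-}$ is a cusp, then $\zeta=\tau_1$. Otherwise it is a fold, and the kick rule determines $\rho_{\tau_1}$. This state is either a cusp, so that $\zeta=\tau_1$, or stable and not critical. In the latter case we start again, obtaining $\tau_1<\tau_2<\cdots$.

Suppose these times accumulate at $\tau_\infty<\infty$. The double zero $\theta_{\tau_n-}$ and the distinct zero $\theta_{\tau_n}$ of $f(y_{\tau_n},\cdot)$ both tend to $\theta_{\tau_\infty-}$. By Rolle's theorem the limiting zero has order at least three, so $\zeta=\tau_\infty$. This determines $\zeta$ and $\rho=\Psi(Z)$ on $[0,\zeta)$.

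Now consider the test function
\[
(Z,\rho)\mapsto1\wedge\int_0^{T\wedge\zeta(Z)}\|\rho_t-\Psi_t(Z)\|^2dt .
\]
It is bounded, measurable in $Z$ and continuous in $\rho$. Since the law of $Z$ does not depend on $\eps$, weak convergence extends to such functions by Lusin's theorem. The function vanishes under every limit law, so its expectation tends to zero.

(c) For $k<k_c$ there are no critical states. In the second case, suppose that $\zeta<\infty$. Let $\rho^*=\Rot_\varphi\rho_{\zeta-}$ be the cusp that is met, where $\varphi$ is zero or the kick angle. Then $\theta^*=\theta_{\zeta-}+\varphi$ is a zero of $f(y_\zeta,\cdot)$ of some order $n\ge3$. Solve $f^{(n-1)}(y,\vartheta(y))=0$ near $(y_\zeta,\theta^*)$, and set
\[
x(y)=\big(f(y,\vartheta(y)),\,f'(y,\vartheta(y))\big).
\]
Countably many such maps, extended smoothly with compact support, cover all possibilities. We have $x(y_\zeta)=0$.

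Each process $x(y_t)$ satisfies the hypotheses of Lemma \ref{lem:polar} on bounded time intervals, with $\gamma=1/(3N)$. Indeed, at any time $\tau$, the identity $f(y_t,\theta_t)=0$ gives
\[
|\theta_t-\theta_{\tau-}|^N\le K|f(y_\tau,\theta_t)|\le K'|y_t-y_\tau|\qquad(t\uparrow\tau).
\]
It remains to show that $\Gamma_{\zeta-}$ is positive definite. Since $f'=f''=0$ at the cusp, the derivative of $\vartheta$ does not contribute. By (\ref{eq:noise}), $\Gamma_{\zeta-}$ is $k^2$ times the Gram matrix of $\Xi(X_\varphi)$ and $\Xi(C_\varphi)$ in the state $\rho_{\zeta-}$. The observable $C_\varphi=dX_\varphi/d\varphi$ is monitored. If the matrix were singular, Lemma \ref{lem:var} would show that $\rho^*$ is supported in an eigenspace of some $\alpha X+\beta C$ with $(\alpha,\beta)\ne(0,0)$. In the state $\rho^*$ we would then have
\[
0=\av{i[F,\alpha X+\beta C]}=\alpha\av C+\beta\av{C_2}=-\alpha/k .
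\]
So $\alpha=0$, and $\av C=-1/k$ is an eigenvalue of $C$, which was excluded. Lemma \ref{lem:polar} now shows that $\zeta=\infty$ almost surely.

When $\zeta=\infty$, part (b) shows that the densities (\ref{eq:density}) converge in probability to the same expression with $\rho$ in place of $\rho^\eps$. Since $\lambda$ is bounded, all of these densities have mean one. Scheff\'e's lemma gives convergence in $L^1$.

(d) The first claim is immediate. Let $k>k_c$. The quantity $1+k\av C$ equals $1$ in the maximally mixed state and is negative in some other state, so there is a positive definite critical state. If $\av{C_2}$ vanished on all critical states, $C_2$ would be a multiple of $1+kC$. Taking traces would give $C_2=0$, and then $\tr\,C^2=-\tr(XC_2)=0$, which is false. Hence there is a fold $\rho_*$ of order exactly two. Let $\varsigma$ be its sign, and $y_*$ the initial value of $y$ corresponding to it.

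Choose a small $\delta>0$, and then a small ball about $y_*$, so that for $y$ in the ball the following hold. The function $\varsigma f(y,\cdot)$ is strictly convex on $[-\delta,\delta]$, is positive at the end points, and has an interior minimum value $\mu(y)$ depending smoothly on $y$. Also, by (N) and (\ref{eq:noise}), $|a(y,\theta)^{\top}\nabla\mu(y)|$ is bounded below for $|\theta|\le\delta$.

Until the first kick or the exit of $y$ from the ball, $\theta_t$ is a stable zero in $(-\delta,\delta)$, so $\mu(y_t)<0$. During this time $\mu(y_t)$ has bounded drift and a variance rate bounded below. As $\rho_0\to\rho_*$ through states satisfying (S), its initial value tends to zero, while the exit time stays bounded below in probability. The probability that it remains negative until the exit time, or until time $1$, therefore tends to zero. So the probability of a kick tends to one.
\end{proof}

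The measures $\mathbb P^\eps$ and their limits are equivalent to $\mathbb Q$ on finite horizons, so the kicks in (d) also have positive physical probability.

\subsection{Spins \& Kepler's Equation}

For a spin with $F=J_y$ and $X=J_z$, the orbit of $X$ spans $J_z$ and $J_x$. Weakly monitoring these two components thus gives convergence for all time, with arbitrary decoherence and for all but finitely many gains.

One detector can be enough. Take a qubit with $H=0$, $F=\sigma_y/2$, $X=\sigma_z$, the single coupling $L=\sqrt\gamma\,\sigma_z$, and a pure initial state with $\av{\sigma_y}=0$. Such states are preserved by the loop. Write $\av{\sigma_x}=-\cos\psi$ and $\av{\sigma_z}=\sin\psi$. Then
\[
k_c=1,\qquad g_\rho(\varphi)=\varphi+k\big(\sin(\psi+\varphi)-\sin\psi\big).
\]
For $k>1$ none of these states is a cusp, so $\zeta=\infty$. A kick occurs when $\psi$ reaches an angle $\psi_-$ with $\cos\psi_-=-1/k$. It ends at a stable solution of Kepler's equation
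\[
\psi+k\sin\psi=\psi_-+k\sin\psi_- .
\]
Expanding about $\psi=\pi$ shows that the kick has size asymptotic to $3\sqrt{2(k-1)}$ as $k\downarrow1$.

\section{Integral Action \& Anti-Windup}\label{sec:I}

We now fix the bandwidth and work in the output picture, where $I$ is a Wiener process. The reference $r$ is constant. The control in (\ref{eq:PID}) has the form $u=v+w$, where $w$ is bounded by a constant. We allow $w$ to be \emph{any} progressively measurable process with such a bound.

\subsection{Windup}

Let $\mathscr PA=\sum_aP_aAP_a$, where the $P_a$ are the spectral projections of $F$. On the range of $\mathscr P$, the operator $\mathscr P\Lin$ generates the semigroup $\lim_n(\mathscr Pe^{t\Lin/n})^n$ of unital positive maps. This is the Zeno dynamics produced by a strong Hamiltonian \cite{Zeno}. The semigroup is bounded, so the range of $\mathscr P$ is the direct sum of the kernel and the range of its generator. Let $\bar X$ be the component of $\mathscr PX$ in the kernel. Since the kernel of $\mathscr P$ is the range of $i[F,\cdot]$, there are self-adjoint $A$ and $B$ with
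\begin{equation}\label{eq:poisson}
X=\bar X+\Lin A+i[F,B],\qquad [F,A]=0 .
\end{equation}
Let $\mathcal I$ be the smallest interval containing the spectrum of $\bar X$. It is a single point if the Zeno dynamics has a unique stationary state, or if $\mathscr PX=0$.

\begin{theorem}\label{thm:windup}
Let $u=v+w$ with $k_I\neq0$. Suppose that $r\notin\mathcal I$, and that $\Xi(X)\ne0$ in every state with $\av X=r$. Then from every initial condition, almost surely,
\[
\liminf_{t\to\infty}\frac{|v_t|}t\ge|k_I|\,\mathrm{dist}(r,\mathcal I),\qquad
\mathrm{dist}\Big(\frac1t\int_0^t\av X_s\,ds,\ \mathcal I\Big)\to0 .
\]
\end{theorem}

By Lemma \ref{lem:var}, the noise hypothesis holds if $X$ is monitored and $r$ is not one of its eigenvalues. When $\mathcal I$ is a point, the long-run average of the output is then the same for all such set points and all gains.

\begin{proof}
Reversing the signs of $F$ and of the control if necessary, we may assume that $k_I(r-\av{\bar X})\ge2\mu>0$ in every state. We use a perturbed test function in the manner of \cite{Ku}. For $|v|\ge1$, put
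\[
V=v+k_I\av A+k_I\av B/v .
\]
Since $u/v=1+O(1/|v|)$, equations (\ref{eq:heis}) and (\ref{eq:poisson}) give
\begin{equation}\label{eq:V}
dV=\big(k_I(r-\av{\bar X})+O(1/|v|)\big)dt+dM .
\end{equation}
Here $V-v$ is bounded and $M$ is a martingale with bounded variance rate. Choose $v_1\geq 1$ so that the drift is at least $\mu$ whenever $|v|\ge v_1$. Two consequences hold conditionally at any stopping time.

(i) If $v<-v_1$, then $v$ returns to $-v_1$ almost surely. This follows from the strong law for $M$.

(ii) For a sufficiently large constant $v_2>v_1$, if $v\ge v_2$ then with probability at least $1/2$ it never returns to $v_1$. This follows from the exponential martingale inequality.

We claim that from any condition, $v$ reaches $[v_2,\infty)$ with probability at least some fixed $p>0$. Write $q=\dot v=k_Ie$. Its noise coefficient is $\xi=-k_I\Xi(X)$. By compactness there is $\delta>0$ such that $|\xi|$ is bounded below in all states with $|q|\le2\delta$.

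Let $S$ be the first time at which either $v\ge v_2$, or both $v\ge-v_1$ and $q\ge-\delta$. If $S$ were infinite, $v$ would decrease at rate at least $\delta$ whenever $v\ge-v_1$. It would then eventually stay below $-v_1$, contrary to (i). So $S<\infty$ almost surely.

We restart the clock at $S$, and may assume $-v_1\le v_0\le v_2$ and $q_0\ge-\delta$. Put
\[
h(t)=\min(3\delta t-2\delta,\ \delta),\qquad T=1+(v_1+v_2+2\delta)/\delta .
\]
If $q>h$ on $[0,T]$, then $v_T\ge v_2$. On $[0,T]$, the drift and variance rate of $q-h$ are bounded by a constant $K$, because $v$ is bounded there.

For a parameter $\alpha>0$, use Girsanov's theorem to give $I$ the bounded drift
\[
K(1+\alpha)\,\xi|\xi|^{-2}\,1_{\{|q|\le2\delta\}} .
\]
Under the new measure, $G=e^{-\alpha(q-h)}$ has nonpositive drift while $0\le q-h\le\delta$. While $q-h>\delta$, its drift is at most $K(\alpha+\alpha^2)e^{-\alpha\delta}$. Also $G_0\le e^{-\alpha\delta}$. So the new probability that $q$ meets $h$ by time $T$ is at most
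\[
e^{-\alpha\delta}\big(1+KT(\alpha+\alpha^2)\big),
\]
which is below $1/2$ for a large fixed $\alpha$. The Girsanov density has second moment bounded by a constant. The Cauchy--Schwarz inequality now gives the claimed lower bound $p$ under the original measure.

By the claim and (ii), the event that $v_t>v_1$ for all large $t$ has conditional probability at least $p/2$ at every time. By L\'evy's zero--one law it has probability one. Then (\ref{eq:V}) gives $v_t\to\infty$, and in turn
\[
v_t=k_I\int_0^t(r-\av{\bar X}_s)\,ds+o(t).
\]
Since $\av{\bar X}\in\mathcal I$ and $v_t=v_0+k_I\int_0^t(r-\av X_s)\,ds$, both assertions follow.
\end{proof}

\subsection{Quantum Tuning \& Saturation}

Let $\mathrm{sat}$ denote truncation to an interval $[u_-,u_+]$.

\begin{theorem}\label{thm:sat}
Let $u=\mathrm{sat}(v+w)$ with $k_I>0$. Suppose that each generator $\Lin_\pm=\Lin+iu_\pm[F,\cdot]$ has a unique stationary state, in which $X$ has mean $x_\pm$, and that $x_-<r<x_+$. Then $\sup_t\mathbb E\,e^{\alpha|v_t|}<\infty$ for some $\alpha>0$, and almost surely
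\[
\frac1t\int_0^t\av X_s\,ds=r+O\Big(\frac{\log t}t\Big).
\]
\end{theorem}

\begin{proof}
Uniqueness of the stationary state gives a self-adjoint $A_+$ with $X-x_+=\Lin_+A_+$. Put $V=v+k_I\av{A_+}$. For all sufficiently large $v$ we have $u=u_+$, and $V$ then has drift $k_I(r-x_+)<0$. Its drift and variance rate are bounded everywhere. So for small $\alpha$, the drift of $e^{\alpha V}$ is at most $K-ce^{\alpha V}$. Hence $\sup_t\mathbb E\,e^{\alpha v_t}<\infty$. The same argument with $u_-$ bounds the other tail.

The Borel--Cantelli lemma at integer times, together with the boundedness of $\dot v$, gives $v_t=O(\log t)$. It remains to recall that $v_t-v_0=k_I\int_0^t(r-\av X_s)\,ds$.
\end{proof}

As an example, add decay to $\sigma_z=-1$ at rate $\gamma_1>0$ to the qubit above. At constant $u$, the stationary value is
\[
\av{\sigma_z}=-\Big(1+\frac{u^2}{\gamma_1(\gamma_1/2+2\gamma)}\Big)^{-1}.
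\]
Thus every $r\in(-1,0)$ can be held by a constant control. However $\mathscr PX=0$, so $\mathcal I=\{0\}$. Every loop (\ref{eq:PID}) with $k_I\ne0$ therefore loses this set point almost surely, and its time average tends to $0$. If the control is restricted to $[0,u_+]$ with $u_+$ large enough, every tuning with $k_I>0$ regulates the time average exactly.

\section{Conclusion}

The ideal PID law extends from the cavity to finite-level systems, but the $SLH$ form survives for all initial states only up to a critical derivative gain. Beyond it, under (S) and (N), the limit of realizable loops includes unitary kicks. The integral action needs a bounded actuator whenever Theorem \ref{thm:windup} applies. Both effects come from the fact that a Hamiltonian can only rotate a bounded set of states, whereas it can translate a cavity mode without limit.

Two questions remain open. One is uniqueness after a cusp, which can matter above the critical gain when only part of the orbit of $X$ is monitored. The other is the case of several noncommuting actuators, where the fast variable is no longer one-dimensional and the barrier argument of Lemma \ref{lem:det} does not apply.

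\end{document}
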